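# What the BFGS update learns from an indefinite Hessian

Claude

*Autonomous unpublished manuscript*

Some trust-region methods apply the BFGS formula also to pairs of negative curvature, so that the model may be indefinite. We ask whether the resulting matrices approach an indefinite Hessian when the data are exact. The Hessian is a fixed nonsingular indefinite matrix $A$ of order $n$, the directions are independent standard Gaussian vectors, and the initial matrix differs from $A$. For $n=2$ the update is critical: the logarithm of the inverse error is a random walk without drift, and the time spent near $A$ obeys the arcsine law. The inverse approximations diverge exponentially if $n\ge4$ and the spectrum of $A$ is symmetric about zero. They also do so for every $A$ once $n$ exceeds a bound depending only on the condition number, and we determine the rate as $n\to\infty$ with bounded condition number. Other matrices are left open. If the pairs of negative curvature are skipped instead, then for every $A$ the positive definite BFGS matrices reveal the number $r$ of negative eigenvalues and an $r$-dimensional subspace of negative curvature. With $r$ further Hessian–vector products they give $A$ itself, with an error that decays linearly.

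**Keywords:** BFGS update; L-BFGS method; indefinite Hessian; negative curvature direction; secular equation; Lyapunov exponent

**AMS Subject Classification:** 90C53; 65F15; 60B20; 37H15

## 1. Introduction

Quasi-Newton methods build an approximate Hessian from pairs $\{s_k,y_k\}$ of steps and gradient differences, most often by the BFGS formula

$$
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1}
$$

It is customary to skip a pair unless $s_k^Ty_k>0$, since this keeps $B_k$ positive definite. A trust-region method does not need definiteness. Apostolopoulou, Sotiropoulos and Pintelas [1] therefore accept both signs of $s_k^Ty_k$. For memory one or two they compute the eigenvalues of the L-BFGS matrix, and a direction of negative curvature, in closed form. Eigenvalues can now be computed efficiently for larger memory as well [7]. This leaves a basic question: *if the pairs of negative curvature are kept and the memory grows, does the update learn an indefinite Hessian?*

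The standard test of such a property takes a fixed matrix $A$, random directions $s_k$, and exact data $y_k=As_k$. For $A>0$, linear convergence of $B_k$ to $A$ was established by Gower and Richtárik [9]; see [12,17] for later rates and [6] for a sharp analysis of the underlying projections. These arguments use the norm defined by $A$. Liu and Luo [13] note that the theory does not apply to indefinite Hessians, and approximate $A^2$ instead. Along conjugate directions the update recovers an indefinite $A$ in $n$ steps, provided that it does not break down [3]. We know of no analysis of (1) for indefinite $A$ and random directions.

Our purpose is to give such an analysis for standard Gaussian directions. The error in $B_k^{-1}$ behaves like $e^{2\chi k}$ for a number $\chi=\chi(A)$. For nonsingular indefinite $A$ we prove the following.

- If $n=2$, then $\chi=0$. The sequence $B_k$ comes arbitrarily close to $A$, but does not converge.
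- If $n\ge4$ and the spectrum is symmetric about zero, then $\chi>0$, whatever the condition number.
- If the condition number is at most $\kappa$ and $n\ge n_0(\kappa)$, then $\chi>0$. We find the asymptotic value of $\chi$ as $n\to\infty$. For trace zero, the growth factor of the error per update tends to $3/2+\sqrt2\approx2.91$.
- If only pairs with $s_k^Ty_k>0$ are used and $B_0>0$, then in every dimension the eigenvectors for the smallest eigenvalues of $B_k$ eventually span a maximal subspace of negative curvature of $A$.

Several ideas are borrowed. The subharmonicity argument of Section 3 goes back to Herman [10]. A scalar equation with two phases, like the one in Section 4, governs stochastic gradient descent on least-squares problems [16]. Section 5 uses the monotonicity of a quadratic form, as in the Ostrowski–Reich theorem [15] and in Wojtkowski's work on Lyapunov exponents [19]. Such exponents were applied to coordinate descent near saddle points in [5].

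Section 2 reduces the question to a product of random projections. Section 3 treats fixed dimension, Section 4 the large-scale limit, and Section 5 the skipped update. Section 6 states what remains open.

*Notation.* The matrix $A\in\mathbb R^{n\times n}$ is symmetric, nonsingular and indefinite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $Q(x)=x^TAx$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{L^p}$ the norm of a random variable. Inequalities between symmetric matrices refer to the semidefinite order. We write $u\asymp v$ if $u/v$ lies between two positive constants.

## 2. The error recursion

Let $B_0$ be symmetric and nonsingular, let $s_0,s_1,\dots$ be independent standard Gaussian vectors, and put $y_k=As_k$. Until Section 5 every pair is used. Almost surely the denominators in (1) are nonzero, and $\det B_{k+1}=\det B_k\cdot s_k^Ty_k/s_k^TB_ks_k\ne0$. Define

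$$
P(s)=I-\frac{ss^TA}{Q(s)},\qquad P_k=P(s_k),\qquad M_k=P_{k-1}\cdots P_0 .
$$

The inverse $H_k=B_k^{-1}$ satisfies $H_{k+1}=P_kH_kP_k^T+s_ks_k^T/Q(s_k)$, and $A^{-1}$ is a fixed point of this recursion. Hence

$$
E_k:=H_k-A^{-1}=M_kE_0M_k^T. \tag{2}
$$

We shall also use the identity

$$
Q(P(s)x)=Q(x)-\frac{(s^TAx)^2}{Q(s)}. \tag{3}
$$

The next lemma controls the small denominators. Its first bound is Gaussian hypercontractivity [11, Ch. 5], its second is due to Carbery and Wright [4], and its third follows from these two.

**LEMMA 2.1** *Let $f$ be a nonzero real polynomial of degree at most $d$ in a standard Gaussian vector. For $1\le p<\infty$ and $\varepsilon>0$,*

$$
\|f\|_{L^p}\le C\|f\|_{L^2},\qquad \Pr\bigl(|f|\le\varepsilon\|f\|_{L^2}\bigr)\le C\varepsilon^{1/d},\qquad \bigl\|\log|f|-\log\|f\|_{L^2}\bigr\|_{L^p}\le C,
$$

*where $C$ depends only on $d$ and $p$.*

In particular, the logarithm of the modulus of a nonzero rational function of the $s_k$ has all moments. Thus $\ell_k=\mathbb E\log\|M_k\|$ is finite. By the Furstenberg–Kesten theorem [8], the limit

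$$
\chi=\chi(A)=\lim_{k\to\infty}\ell_k/k\in[-\infty,\infty)
$$

exists, and $k^{-1}\log\|M_k\|\to\chi$ almost surely. Note that $\chi(cA)=\chi(A)$ for every real $c\neq0$.

**LEMMA 2.2**

(a) *If $B_0\ne A$, then $k^{-1}\log\|E_k\|\to2\chi$ almost surely.*

(b) *Let $V(x)=x^TWx$ with $W>0$. If $c_-\le\mathbb E\log[V(P(s)x)/V(x)]\le c_+$ for all $x\ne0$, then $c_-\le2\chi\le c_+$.*

*Proof* (a) The upper bound follows from (2). For the lower bound, let $\xi_k$ be a unit right singular vector of $M_k'=P_{k-1}\cdots P_1$ for its largest singular value. It is independent of $s_0$, and

$$
\|E_k\|\ge\|M_k'\|^2\,|\xi_k^TE_1\xi_k|=\|M_k'\|^2\,|f_{\xi_k}(s_0)|/Q(s_0)^2,
$$

where $f_\xi(s)=z^TE_0z$ with $z=Q(s)\xi-(\xi^Ts)As$.

We claim that the quartic polynomial $f_\xi$ is nonzero for every unit vector $\xi$. Given $w$, put $c=\xi^TA^{-1}w/w^TA^{-1}w$ and $s=A^{-1}(\xi-cw)$. Then $s^Tw=0$, so that

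$$
Q(s)=s^T\xi=\xi^TA^{-1}\xi-\frac{(\xi^TA^{-1}w)^2}{w^TA^{-1}w},\qquad z=cQ(s)w .
$$

Since $n\ge2$ and $E_0\neq0$, the numbers $c$, $Q(s)$ and $w^TE_0w$ are nonzero for almost every $w$. This proves the claim.

By compactness, $\|f_\xi\|_{L^2}$ is bounded away from zero. Lemma 2.1 gives $\Pr(|f_{\xi_k}(s_0)|\le e^{-\varepsilon k})=O(e^{-\varepsilon k/4})$ for every $\varepsilon>0$, and the Borel–Cantelli lemma completes the proof of (a).

(b) Iteration gives $kc_-\le\mathbb E\log[V(M_kx)/V(x)]\le kc_+$. Take $x$ standard Gaussian and independent of $M_k$. With $\xi$ a top right singular vector of $M_k$, we have $\|M_k\|\,|\xi^Tx|\le\|M_kx\|\le\|M_k\|\,\|x\|$. Hence $\mathbb E\log V(M_kx)=2\ell_k+O(1)$ as $k\to\infty$. ■

If $\chi>0$ and $B_0\neq A$, the smallest singular value of $B_k$ is therefore $e^{-2\chi k+o(k)}$, and $\liminf\|B_k-A\|\ge1/\|A^{-1}\|$.

The same exponent describes L-BFGS matrices $B^{(m)}$ whose initial matrix is scaled spectrally by the oldest stored pair, as in [1]. The matrix $B^{(1)}$ is definite, so it differs from $A$, and $B^{(m)}$ results from it by $m-1$ independent updates. Consequently $m^{-1}\log\|(B^{(m)})^{-1}-A^{-1}\|\to2\chi$ in probability as the memory $m$ grows.

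## 3. The updated matrix in fixed dimension

Both results of this section rest on averaging over a circle of directions.

**LEMMA 3.1** *Let $L\subset\mathbb R^n$ be a plane on which $Q$ takes both signs, and let $s$ be uniform on the unit circle of $L$. For every $x\ne0$,*

$$
\mathbb E\log\|P(s)x\|\ge\log\|x\|. \tag{4}
$$

*The inequality is strict if $x\notin L$ and $Ax$ is not orthogonal to $L$. It is an equality if $n=2$.*

*Proof* Identify $L$ isometrically with $\mathbb C$ and put $\zeta=s^2$, which is uniform on the unit circle. Then $Q(s)=c_0+\operatorname{Re}(c\zeta)$, with $c_0$ real and $|c_0|<|c|$. Thus $2\zeta Q(s)=d(\zeta)$, where

$$
d(\zeta)=c\zeta^2+2c_0\zeta+\bar c .
$$

Both zeros of $d$ lie on the unit circle, so Jensen's formula gives $\mathbb E\log|d(\zeta)|=\log|c|$.

Let $z\in\mathbb C$ be the orthogonal projection of $x$ on $L$, let $h$ be the distance from $x$ to $L$, and write $s^TAx=\operatorname{Re}(bs)$. The vector $s(s^TAx)/Q(s)\in L$ is the complex number $\zeta(b\zeta+\bar b)/d(\zeta)$. Therefore

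$$
\|P(s)x\|=\frac{\|p(\zeta)\|}{|d(\zeta)|},\qquad p(\zeta)=\bigl(zd(\zeta)-\zeta(b\zeta+\bar b),\ hd(\zeta)\bigr)\in\mathbb C^2 .
$$

The function $\log\|p\|$ is subharmonic, and $\|p(0)\|=|c|\,\|x\|$. The mean value inequality gives (4). If $hb\ne0$, then $p(0)$ and $p'(0)$ are linearly independent. The Laplacian of $\log\|p\|$ is then positive near $0$, and the inequality is strict.

Now let $n=2$, and let $J$ be the rotation by $\pi/2$. Comparing the images of $s$ and $JAs$ shows that

$$
P(s)=\frac{JAs\,(Js)^T}{Q(s)}. \tag{5}
$$

Here $\|As\|=|c_0\zeta+\bar c|$. The means of $\log\|As\|$, $\log|(Js)^Tx|$ and $\log|Q(s)|$ are $\log|c|$, $\log(\|x\|/2)$ and $\log(|c|/2)$, respectively. This gives equality in (4). ■

### 3.1 *Two variables*

**THEOREM 3.2** *Let $n=2$ and $B_0\ne A$. Then $\chi=0$, and the following hold.*

(a) *The variables $k^{-1/2}\log\|E_k\|$ converge in law to a centred normal variable of positive variance.*

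(b) *Almost surely, $\liminf\|B_k-A\|=0$ and $\limsup\|H_k\|=\infty$.*

(c) *For $0<\varepsilon<1/\|A^{-1}\|$ and $0\le u\le1$,*

$$
\lim_{k\to\infty}\Pr\Bigl(\tfrac1k\,\#\{1\le j\le k:\|B_j-A\|\le\varepsilon\}\le u\Bigr)=\frac2\pi\arcsin\sqrt u\quad\text{whenever }u<1 .
$$

*Proof* Lemmas 3.1 and 2.2(b) give $\chi=0$. By (2) and (5), for $k\geq1$ the matrix $E_k$ is almost surely a nonzero multiple of $(JAs_{k-1})(JAs_{k-1})^T$. Hence

$$
D_k:=\log\|E_{k+1}\|-\log\|E_k\|=2\log\frac{\|P(s_k)JAs_{k-1}\|}{\|As_{k-1}\|}.
$$

The sequence $(D_k)_{k\ge1}$ is stationary, ergodic and square integrable. By Lemma 3.1 it consists of martingale differences. Its variance is positive, since $D_k\to-\infty$ when $s_k$ approaches the direction of $JAs_{k-1}$.

The partial sums of such a sequence satisfy the functional central limit theorem [2, §18] and the law of the iterated logarithm [18]. The former gives (a). The latter shows that $\log\|E_k\|$ is unbounded in both directions, which gives (b).

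For (c), there are constants $c_1<c_2$ such that $\log\|E_j\|\le c_1$ implies $\|B_j-A\|\le\varepsilon$, and this in turn implies $\log\|E_j\|\le c_2$. By the functional limit theorem, the fraction in (c) converges in law to the time that a Brownian motion on $[0,1]$ spends below zero. This time has the arcsine distribution. ■

### 3.2 *Symmetric spectrum*

The Hessian of a nondegenerate bilinear saddle function $u^TCv$ has a spectrum that is symmetric about zero. For such matrices the critical behaviour is confined to two variables.

**THEOREM 3.3** *Let $n\ge4$, and suppose that $A$ and $-A$ have the same eigenvalues with the same multiplicities. Then $\chi(A)>0$. The same holds for all symmetric matrices in a neighbourhood of $A$.*

*Proof* Choose orthonormal eigenvectors $u_i,v_i$ with eigenvalues $\pm a_i$, and define $Ju_i=v_i$, $Jv_i=-u_i$. Then $J$ is orthogonal, $J^2=-I$ and $Q(Js)=-Q(s)$. So $Q$ takes both signs on $L_s=\operatorname{span}\{s,Js\}$ for almost every $s$.

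Let $s$ be standard Gaussian, and let $\theta$ be independent and uniform on $[0,2\pi]$. The vector $(\cos\theta)s+(\sin\theta)Js$ is again standard Gaussian. Given $s$, its direction is uniform on the unit circle of $L_s$.

Fix a unit vector $x$. Almost surely $s^TAx\ne0$. Also $x\notin L_s$ almost surely, because $x\in L_s$ would force $s\in L_x$. Lemma 3.1 therefore gives

$$
\Phi(A,x):=\mathbb E\log\|P(s)x\|>0 .
$$

The nonzero polynomials $\|Q(s)x-s\,s^TAx\|^2$ and $Q(s)$ depend continuously on $(A,x)$. By Lemma 2.1 their logarithms are locally uniformly integrable, so $\Phi$ is continuous. Its minimum over the unit sphere is thus positive at $A$ and near $A$. Lemma 2.2(b), with $W=I$, completes the proof. ■

## 4. The large-scale limit

In this section $A$ has condition number at most $\kappa$. Since $\chi(cA)=\chi(A)$, we may assume that $\|A\|=1$ and $\operatorname{tr}A\ge0$. Put

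$$
t=\operatorname{tr}A,\qquad\sigma=\|A\|_F,\qquad\tau=t/\sigma,\qquad a=-\lambda_1 .
$$

Then $t\le n$, $\,n/\kappa^2\le\sigma^2\le n$ and $1/\kappa\le a\le1$. For $t>0$, the *secular equation*

$$
\sum_{i=1}^n\frac{\lambda_i^2}{\lambda_i+\mu}=2t \tag{6}
$$

has a unique root $\mu>a$, because its left side decreases from $\infty$ to $0$ on $(a,\infty)$.

**THEOREM 4.1** *Consider a sequence of indefinite matrices, normalized as above, with condition numbers at most $\kappa$ and $n\to\infty$.*

(a) *If $\tau\to\tau_*<\infty$, then*

$$
\chi\to\Psi(\tau_*):=\frac12\,\mathbb E\log\Bigl(1+\frac{g^2}{(\tau_*+\sqrt2\,h)^2}\Bigr)>0,
$$

*where $g$ and $h$ are independent standard normal variables. In particular, $\Psi(0)=\log(1+1/\sqrt2)$.*

(b) *If $\tau\to\infty$, then $\chi=(1+o(1))\,\mu/t$.*

**COROLLARY 4.2** *For every $\kappa$ there is $n_0(\kappa)$ such that $\chi(A)\ge1/(2\kappa n)$ for every indefinite $A$ of order $n\ge n_0(\kappa)$ and condition number at most $\kappa$.*

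*Proof* A sequence of counterexamples with $n\to\infty$ would have a subsequence of type (a) or (b). This is impossible, since $\Psi>0$ and $\mu/t>a/t\ge1/(\kappa n)$. ■

For example, let all eigenvalues be $\pm1$, and let $t/n\to\vartheta\in(0,1]$. Solving (6) gives

$$
n\chi\to\frac{1+\sqrt{1+8\vartheta^2}}{4\vartheta^2}.
$$

With a single eigenvalue $-1$, we obtain $\chi\sim1/n$. One negative eigenvalue is thus enough for divergence.

### 4.1 *Small trace*

*Proof of Theorem 4.1(a)* We apply Lemma 2.2(b) with $V(x)=\|Ax\|^2$. For each $n$, let $w=Ax$ be an arbitrary unit vector and put $g=s^Tw$. Writing $Q=Q(s)$, we have

$$
V(P(s)x)=f/Q^2,\qquad f=Q^2-2gQ\,s^TAw+g^2\|As\|^2 .
$$

Since $\|A\|=1$ and $\sigma\to\infty$, we have $s^TAw/\sigma\to0$ and $\|As\|^2/\sigma^2\to1$ in every $L^p$.

The vector $s'=s-gw$ is independent of $g$, and $Q(s)-Q(s')$ is bounded in $L^2$. The matrix of the Gaussian quadratic form $Q(s')$ has norm at most one, trace $t+O(1)$ and squared Frobenius norm $\sigma^2+O(1)$. By Lyapunov's central limit theorem, $(g,Q/\sigma)$ converges in law to $(g,Y)$, where $Y=\tau_*+\sqrt2h$.

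Hence $(f/\sigma^2,Q^2/\sigma^2)$ converges in law to $(Y^2+g^2,Y^2)$. Both components are quartic polynomials whose $L^2$ norms stay bounded above and away from zero. By Lemma 2.1 their logarithms are uniformly integrable, so $\mathbb E\log(f/Q^2)\to2\Psi(\tau_*)$. Since the vectors $w$ were arbitrary, the convergence is uniform in $w$, and the limit of $\chi$ follows.

Finally, $g/h$ is a standard Cauchy variable, so $\mathbb E\log(1+c^2g^2/h^2)=2\log(1+c)$ for $c>0$. Take $c=1/\sqrt2$. ■

### 4.2 *Large trace: the standard case*

Assume now that $\tau\to\infty$. Equation (6) gives $\sigma^2/(\mu+1)\le2t\le\sigma^2/(\mu-a)$. Together with $\mu>1/\kappa$ and $t\le n$, this yields

$$
\mu\asymp n/t,\qquad\mu/t\asymp\tau^{-2}.
$$

Fix $\delta\in(0,1)$. Borrowing the terms used for the trust-region subproblem [14], we speak of the *standard case* if $\mu\ge a+\delta$, and of the *hard case* if $\mu<a+\delta$. Define

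$$
\nu=\max\{\mu,a+\delta\},\qquad W=A^2(A+\nu I)^{-1},\qquad V(x)=x^TWx .
$$

Implied constants in the rest of this section may depend on $\kappa$ and $\delta$. We have $\nu\asymp\mu$ and $(\nu+1)/(\nu-a)\le1+2/\delta$, so all eigenvalues of $W$ are $\asymp t/n$. Moreover $\operatorname{tr}W\le2t$, with equality in the standard case.

**LEMMA 4.3** *Let $G$ be the event $Q(s)\ge t/2$. Then $\Pr(G^c)=O(\tau^{-p})$ for every fixed $p$. If $V(x)=1$ and $Z=V(P(s)x)-1$, then, uniformly in $x$,*

$$
\mathbb E[Z1_G]=\frac{2\nu}t-\frac{(2t-\operatorname{tr}W)\|Ax\|^2}{t^2}+O(\tau^{-3}), \tag{7}
$$

$$
\|\log(1+Z)\|_{L^2}=O(1),\qquad\mathbb E\log(1+Z)=\mathbb E[Z1_G]+O(\tau^{-3}). \tag{8}
$$

*Proof* Put $\alpha=s^TAx$, $\beta=s^TWx$, $\gamma=s^TWs$ and $Q=Q(s)$. Then

$$
Z=-\frac{2\alpha\beta}Q+\frac{\alpha^2\gamma}{Q^2}.
$$

In every $L^p$ we have

$$
\alpha=O(\sqrt{n/t}),\qquad\beta=O(\sqrt{t/n}),\qquad\gamma=O(t),\qquad Q-t=O(t/\tau).
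$$

The last estimate gives the bound on $\Pr(G^c)$.

Let $Z_0=-2\alpha\beta/t+\alpha^2\gamma/t^2$. Since $1/t\le n/t^2\asymp\tau^{-2}$, both terms of $Z_0$ are $O(\tau^{-2})$ in every $L^p$. On $G$ we have $|t/Q-1|\le2|Q-t|/t$ and $t/Q\le2$. Therefore $(Z-Z_0)1_G=O(\tau^{-3})$ in every $L^p$, and $\mathbb E[Z1_G]=\mathbb EZ_0+O(\tau^{-3})$.

The formulas for Gaussian moments give

$$
\mathbb EZ_0=-\frac{2x^TAWx}t+\frac{\|Ax\|^2\operatorname{tr}W+2x^TAWAx}{t^2}.
$$

Here $AW=A^2-\nu W$, $\,x^TAWAx\le1$ and $t^{-2}=O(\tau^{-4})$. This proves (7).

The quartic polynomials $Q^2$ and $Q^2(1+Z)=Q^2-2\alpha\beta Q+\alpha^2\gamma$ both equal $t^2(1+O(\tau^{-1}))$ in $L^2$. So Lemma 2.1 gives the first part of (8).

The event $G'=G\cap\{|Z|\le1/2\}$ fails with probability $O(\tau^{-8})$. On $G'$ we have $|\log(1+Z)-Z|\le Z^2$, and $\mathbb E[Z^21_G]=O(\tau^{-4})$. On its complement, the Cauchy–Schwarz inequality bounds the contributions of $\log(1+Z)$ and $Z1_G$ by $O(\tau^{-4})$. This proves the second part. ■

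Lemmas 4.3 and 2.2(b), together with $\nu\le(1+\kappa\delta)\mu$, give in both cases

$$
\chi\le(1+\kappa\delta+o(1))\,\mu/t. \tag{9}
$$

In the standard case the middle term on the right of (7) vanishes, and we obtain

$$
\chi=\mu/t+O(\tau^{-3})=(1+o(1))\,\mu/t. \tag{10}
$$

### 4.3 *Large trace: the hard case*

Here the growth comes from an eigenvector for $\lambda_1$. We follow it for a finite number of updates, which suffices by the next lemma.

**LEMMA 4.4** *There is a constant $C_\kappa$, depending only on $\kappa$, such that for $n\ge3$ and $N\ge1$,*

$$
\chi\ge\frac{\ell_N-C_\kappa\log n}{N+1}.
$$

*Proof* For unit vectors $\xi$ and $x$, we have $Q(s)\,\xi^TP(s)x=s^TSs$, where

$$
S=(\xi^Tx)A-\tfrac12(\xi x^TA+Ax\xi^T).
$$

The second term has rank at most two, so $\|S\|_F\ge|\xi^Tx|/\kappa$. The triangle inequality gives $\|S\|_F\ge1/(\sqrt2\kappa)-\sqrt n\,|\xi^Tx|$. Hence $(1+\kappa\sqrt n)\|S\|_F\ge1/(\sqrt2\kappa)$. Since $\|s^TSs\|_{L^2}\ge\|S\|_F$ and $\|Q(s)\|_{L^2}\le2n$, Lemma 2.1 yields

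$$
\mathbb E\log|\xi^TP(s)x|\ge-C_\kappa\log n .
$$

Write $M_{j+N+1}=M'P_jM_j$. Let $\xi$ be a top right singular vector of $M'$, and $x$ a top left singular vector of $M_j$. They are independent of $s_j$, and $\|M_{j+N+1}\|\ge\|M'\|\,\|M_j\|\,|\xi^TP_jx|$. Thus $\ell_{j+N+1}\ge\ell_j+\ell_N-C_\kappa\log n$, and iteration proves the lemma. ■

*Proof of Theorem 4.1(b)* In the hard case $\nu=a+\delta\le2$. Consequently $t\asymp n$, $\,\tau\asymp\sqrt n$, and the eigenvalues of $W$ are $\asymp1$. Let $e$ be a unit eigenvector for $\lambda_1=-a$, and set

$$
N=\lfloor t\log n/(4\delta)\rfloor .
$$

Put $\tilde P_k=P_k$ if $Q(s_k)\ge t/2$ and $\tilde P_k=I$ otherwise, and let $x_k=\tilde P_{k-1}\cdots\tilde P_0e$. By (7),

$$
\mathbb EV(x_{k+1})\le\bigl(1+2\nu/t+O(n^{-3/2})\bigr)\mathbb EV(x_k).
$$

Since $Nn^{-3/2}\to0$, it follows that $\mathbb E\|x_k\|^2=O(\exp(2\nu k/t))$ for $k\le N$.

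Changing the signs of the coordinates of $s$ in an eigenbasis preserves $Q(s)$. So $\mathbb E[1_G\,ss^T/Q(s)]$ is diagonal in that basis, and $e^T\,\mathbb E\tilde P_k=\rho\,e^T$ with

$$
\rho=1+a\,\mathbb E\bigl[1_G(e^Ts)^2/Q(s)\bigr]=1+a/t+O(n^{-3/2}).
$$

Thus $Y_k=\rho^{-k}e^Tx_k$ is a martingale with $Y_0=1$, and $\rho^k\asymp\exp(ak/t)$ for $k\le N$. For fixed $x$, the variance of $e^T\tilde P_kx$ is at most

$$
4t^{-2}\,\mathbb E[(e^Ts)^2(s^TAx)^2]\le12\|x\|^2/t^2 .
$$

Summing the variances of the increments gives

$$
\operatorname{Var}Y_N=O\bigl(Nt^{-2}\exp(2\delta N/t)\bigr)=O(n^{-1/2}\log n)\to0 .
$$

Let $\Omega$ be the event that $Q(s_k)\ge t/2$ for all $k<N$. By Lemma 4.3, $\Pr(\Omega^c)=O(n^{-4})$. On $\Omega$ we have $M_Ne=x_N$, and (3) gives $Q(M_Ne)\le-a$. Since $Q(x)\ge-a\|x\|^2$, it follows that $\log\|M_Ne\|\ge0$ on $\Omega$.

With probability $1-o(1)$, both $\Omega$ and $Y_N\ge1/2$ hold, and then $\log\|M_Ne\|\ge aN/t-O(1)$. By (8), $\log\|M_Ne\|$ has $L^2$ norm $O(N)$, so $\Omega^c$ contributes $O(Nn^{-2})=o(1)$ to its mean. Therefore $\ell_N\ge(1-o(1))aN/t$.

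Lemma 4.4 now gives $t\chi\ge a-4C_\kappa\delta-o(1)$. Since $a>\mu-\delta$ and $\mu>1/\kappa$,

$$
\chi\ge\bigl(1-\kappa(4C_\kappa+1)\delta-o(1)\bigr)\,\mu/t. \tag{11}
$$

Every member of the sequence is in the standard or the hard case. Combining (9), (10) and (11), and letting $\delta\to0$, proves the theorem. ■

## 5. The skipped update

We now return to the customary rule and discard all pairs with $s^Ty\le0$. The index $k$ counts the accepted pairs, so the $s_k$ are independent Gaussian vectors conditioned on $Q(s_k)>0$. Relations (2) and (3) remain valid. The matrices $B_k$ stay positive definite and cannot converge to $A$. Nevertheless they determine it.

**THEOREM 5.1** *Let $A$ have $r$ negative eigenvalues, $1\le r\le n-1$, and let $B_0>0$. Let the columns of $X_k\in\mathbb R^{n\times r}$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $B_k$. There is $\eta>0$, depending only on $A$, such that almost surely the following hold for all large $k$.*

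(a) *These $r$ eigenvalues are at most $e^{-\eta k}$, and the others are at least $\lambda_{r+1}-e^{-\eta k}$.*

(b) *$X_k^TAX_k<0$.*

(c) *$\bigl\|B_k+AX_k(X_k^TAX_k)^{-1}X_k^TA-A\bigr\|\le e^{-\eta k}$.*

*Proof* After scaling $A$ and $B_0$ together, we may assume that $\|A\|=1$. Terms $o(k)$ below are random, may have either sign, and are uniform over the vectors concerned.

*Step 1: blocks of $n$ updates.* Let $R_k=P_{k+n-1}\cdots P_k$ and $\Gamma_k=A-R_k^TAR_k$. By (3), $x^T\Gamma_kx$ is a sum of $n$ nonnegative terms. If all of them vanish, then $x$ is unchanged at every step, and $Ax$ is orthogonal to $s_k,\dots,s_{k+n-1}$. Hence the smallest eigenvalue $\gamma_k$ of $\Gamma_k$ is almost surely positive, and

$$
Q(R_kx)\le Q(x)-\gamma_k\|x\|^2\quad\text{for all }x. \tag{12}
$$

We have $\det\Gamma_k/(\operatorname{tr}\Gamma_k)^{n-1}\le\gamma_k\le\operatorname{tr}\Gamma_k$. These bounds and $\|R_k\|_F^2$ are nonzero rational functions of Gaussian vectors conditioned on an event of positive probability. By Lemma 2.1, $\log\gamma_k$ and $\log\|R_k\|$ are integrable, and so both are $o(k)$ almost surely. The law of large numbers, applied in each residue class modulo $n$, gives

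$$
\prod_{1\le j\le k/n}(1+\gamma_{k-jn})=e^{2\omega k+o(k)},\qquad\omega=\frac{\mathbb E\log(1+\gamma_0)}{2n}>0. \tag{13}
$$

*Step 2: an expanding subspace.* Let $\mathcal N$ be spanned by the eigenvectors of $A$ with negative eigenvalues. If $Q(x)<0$, then (12) gives $Q(R_kx)\le(1+\gamma_k)Q(x)$. For unit vectors $x\in\mathcal N$ we therefore obtain

$$
\|M_kx\|\ge e^{\omega k+o(k)},\qquad Q(M_kx)\le-\gamma_{k-n}\|M_{k-n}x\|^2\le-e^{o(k)}\|M_kx\|^2. \tag{14}
$$

*Step 3: a contracting subspace.* The matrix $M_k^TAM_k$ has at most $r$ negative eigenvalues, so it is nonnegative on some subspace of dimension $n-r$. On that subspace $Q(M_jx)\ge0$ for all $j\le k$, by (3). A limit point of these subspaces is a subspace $\mathcal F$ of dimension $n-r$ on which $Q(M_kx)\ge0$ for all $k$.

For $x\in\mathcal F$, inequality (12) gives

$$
\gamma_k\|M_kx\|^2\le Q(M_kx),\qquad Q(M_{k+n}x)\le\frac{Q(M_kx)}{1+\gamma_k}.
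$$

Hence $Q$ is positive definite on $\mathcal F$, we have $\mathbb R^n=\mathcal N\oplus\mathcal F$, and by (13)

$$
\|M_kx\|\le e^{-\omega k+o(k)}\|x\|\qquad(x\in\mathcal F). \tag{15}
$$

*Step 4: splitting the initial error.* If $0\ne w\in\mathcal F^\perp$, then $A^{-1}w$ is $A$-orthogonal to the maximal positive subspace $\mathcal F$. So $w^TA^{-1}w<0$, and $E_0=H_0-A^{-1}$ is positive definite on $\mathcal F^\perp$.

Choose a basis matrix $T$ of $\mathcal F^\perp$ with $T^TE_0T=I$, and put $U_0=E_0T$ and $U_k=M_kU_0$. The symmetric matrix $E_0-U_0U_0^T$ annihilates $\mathcal F^\perp$, so its range lies in $\mathcal F$. With $\varepsilon_k$ denoting quantities of the form $e^{-2\omega k+o(k)}$, relations (2) and (15) give

$$
H_k=A^{-1}+U_kU_k^T+O(\varepsilon_k). \tag{16}
$$

Since $T^TU_0=I$, the range of $U_0$ is complementary to $\mathcal F$. For a unit vector $c\in\mathbb R^r$, the component of $U_0c$ in $\mathcal N$ along $\mathcal F$ is therefore bounded away from zero. By (14) and (15),

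$$
\|U_kc\|\ge e^{\omega k+o(k)},\qquad Q(U_kc)\le-e^{o(k)}\|U_kc\|^2 .
$$

Write $U_k=XK$, where $X$ has orthonormal columns. These estimates say that $(KK^T)^{-1}=O(\varepsilon_k)$ and $X^TAX\le-e^{o(k)}I$.

*Step 5: inversion.* Put $A_X=A-AX(X^TAX)^{-1}X^TA$. The Woodbury formula gives

$$
(A^{-1}+U_kU_k^T)^{-1}=A-AX\bigl[(KK^T)^{-1}+X^TAX\bigr]^{-1}X^TA=A_X+O(\varepsilon_k).
$$

Since $\|A_X\|\le e^{o(k)}$, equation (16) yields $B_k=A_X+O(\varepsilon_k)$.

Now $A_X\ge A$ and $A_XX=0$. Thus $A_X$ has $n-r$ eigenvalues that are at least $\lambda_{r+1}>0$, and its kernel is the range of $X$. Weyl's inequality gives (a). Because of the spectral gap, the ranges of $X_k$ and $X$ are at distance $O(\varepsilon_k)$. As $\|(X^TAX)^{-1}\|\le e^{o(k)}$, we get (b) and $A_{X_k}=A_X+O(\varepsilon_k)$, which is (c). Any $\eta\in(0,2\omega)$ will do. ■

The number $r$ need not be known in advance, since by (a) it is eventually visible from the gap in the spectrum of $B_k$. The correction in (c) requires only the $r$ products $AX_k$.

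## 6. Conclusions

With exact data and Gaussian directions, keeping the pairs of negative curvature does not make the BFGS matrices converge to an indefinite Hessian in any of the cases settled here. The update is critical in two variables. It diverges exponentially for symmetric spectra with $n\ge4$, and for every indefinite matrix of large order relative to its condition number. Skipping those pairs loses nothing asymptotically: in every dimension, the negative curvature can be read from the near-null space of the positive definite matrix.

We conjecture that $\chi(A)>0$ for every nonsingular indefinite $A$ with $n\ge3$. We have not proved this beyond Theorem 3.3 and Corollary 4.2, and in particular the case $n=3$ is open. Our results assume exact arithmetic and omit the threshold on $|s^Ty|/(\|s\|\,\|y\|)$ that is used in [1]. They describe the update under independent directions, and make no claim about the convergence of a trust-region algorithm, whose steps depend on $B_k$.
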